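# On the James–Stein Guarantee after Model Selection by Data Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

When sampling variances are not too unequal, the Fay–Herriot estimator has smaller mean squared error than the direct estimator in every finite population, even if its model is wrong. This guarantee assumes that the model was fixed in advance. Kawano, Parker and Li (2026) propose choosing the model by repeated data thinning. We ask whether the chosen model, refitted to the full data, keeps the guarantee. With $m$ areas, $M$ candidates and $R$ repeats, we show that it does whenever $\sqrt R\log M\le cm$, and that this condition is sharp up to the constant. For equal variances and training fraction $\epsilon$, we find the exact asymptotic threshold, $R=\frac{\epsilon}{1-\epsilon}\{m/(4\log M)\}^2$. In contrast, AIC, BIC and Stein's unbiased risk estimate lose the guarantee for every nested family, and multi-fold thinning can lose it with two candidates. The Monte Carlo noise that repetition is meant to remove is what protects the final estimator.

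## 1 Introduction

Agencies that publish small area estimates must justify replacing a design-unbiased number with a model-based one. Fay and Herriot (1979) built their estimator on the work of James and Stein (1961), which offers a strong justification. For equal sampling variances, shrinkage toward a regression surface lowers the mean squared error (MSE), averaged over areas, whatever the true area means are. We call this the *James–Stein guarantee*.

In practice the regression surface is chosen from the data. Kawano, Parker and Li (2026) develop data thinning for this choice. They score candidates on thinned data, average the scores over a few repeats, and study how well the scores estimate MSE. The published estimates, however, would come from the winning model refitted to all the data. Can that estimator be worse than using no model at all?

### 1.1 Existing Guarantees and Their Limits

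Earlier results leave this question open, for three different reasons.

- **Averaging instead of selecting (A).** George (1986) constructs data-weighted averages of Stein estimators that keep the guarantee; see also Bhagwat, Strawderman and George (2026). This is the closest positive result, but it does not select a model. Hard choices have long been known to be troublesome (Sclove, Morris and Radhakrishnan, 1972).
- **Additive remainders (B).** Oracle inequalities are available for selection by Stein's unbiased risk estimate, or SURE (Tibshirani and Rosset, 2019; Cauchois, Ali and Duchi, 2021; Bellec and Zhang, 2021). Their remainders do not vanish when all candidates fit poorly. The gain from shrinkage does vanish there, so such bounds cannot give dominance.
- **A different target (C).** Work on thinning and related schemes concerns the accuracy of the score (Neufeld et al., 2024; Oliveira, Lei and Tibshirani, 2024). By that standard, perturbations that sum to zero are best in the small-bias limit (Liu, Panigrahi and Soloff, 2026; Chattopadhyay, Liu and Panigrahi, 2026). Randomization is also known to limit selection bias (Tian and Taylor, 2018; Russo and Zou, 2020). These papers do not address dominance after refitting.

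### 1.2 Selection by Repeated Thinning

We prove that repeated thinning keeps the guarantee if $\sqrt R\log M\le cm$ (Theorem 3.2). The result is non-asymptotic, holds in every population, and allows arbitrary non-nested candidates. To our knowledge it is the first dominance theorem for choosing one shrinkage estimator by validation and refitting it. The proof uses a control variate whose mean is still exactly zero after selection.

We then show that too many repeats destroy the guarantee, and we locate the threshold (Theorems 4.1 and 4.2).

Section 2 defines the procedure and shows how information criteria fail. Section 3 proves dominance, and Section 4 gives the threshold. Section 5 treats multi-fold thinning and empirical simulation, and Section 6 discusses limitations. Longer proofs are in the Appendix.

## 2 Background

### 2.1 The Fay–Herriot Estimator

The direct estimates are $y=\theta+z$. Here $\theta\in\mathbb R^m$ is fixed, $z\sim\mathcal N(0,D)$, and $D=\mathrm{diag}(d_1,\dots,d_m)$ is known.

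A candidate is a working model $\theta\sim\mathcal N(o+X\beta,\sigma^2I)$. The offset $o$ is known, and may be zero or a vector of past census values. Let the $k=m-\operatorname{rank}X$ columns of $N$ be an orthonormal basis of $\mathrm{col}(X)^\perp$, and put $Q=NN^\top$.

For data $x$ with sampling covariance $vD$, define
$$P(s)=N(sI+vN^\top DN)^{-1}N^\top .$$
Fay and Herriot estimate $\sigma^2$ by the least $s=s(x)\ge0$ with $(x-o)^\top P(s)(x-o)\le k$. Their estimator of $\theta$ is $x-vF(x)$, where
$$F(x)=D\,P(s(x))\,(x-o).$$
For candidate $j$ we write $G_j$ for $F$ with $v=1$ (full data), and $H_j$ for $F$ with $v=1/\epsilon$ (training data). If $D=I$, this is a positive-part Stein estimator:
$$F(x)=\frac{k\,Q(x-o)}{\max\{|Q(x-o)|^2,\;vk\}}.\tag{1}$$

The realized and expected *gains* over the direct estimator are
$$\Gamma_j=|z|^2-|z-G_j(y)|^2=2\langle z,G_j(y)\rangle-|G_j(y)|^2,\qquad \mu_j=\mathbb E\,\Gamma_j .$$
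The full-data MSE of candidate $j$ is $(\sum_id_i-\mu_j)/m$. The guarantee says that $\mu_j>0$ for all $\theta$.

### 2.2 Selection by Gaussian Data Thinning

Put $\alpha=(1-\epsilon)/\epsilon$. After rescaling, repeat $r$ produces training data $x_r=y+\sqrt\alpha\,\omega_r$ and test data $y-\omega_r/\sqrt\alpha$. The vectors $\omega_1,\dots,\omega_R$ are independent $\mathcal N(0,D)$ and independent of $y$.

The training fit minus the test vector equals $\epsilon^{-1}\{\omega_r/\sqrt\alpha-H_j(x_r)\}$. Minimizing the averaged MSE estimate of Kawano, Parker and Li is therefore the same as maximizing
$$S_j=\frac1R\sum_{r=1}^R\Big\{\frac2{\sqrt\alpha}\langle\omega_r,H_j(x_r)\rangle-|H_j(x_r)|^2\Big\}.\tag{2}$$
Let $J$ be the maximizer among $M\ge2$ candidates, with ties broken by any measurable rule. The released estimator is $y-G_J(y)$. We compare
$$\mu_{\rm sel}=\mathbb E\,\Gamma_J,\qquad \bar\mu=\sum_j\mathbb P(J=j)\,\mu_j,\qquad \mu_{\max}=\max_j\mu_j .$$
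The first is the gain actually achieved. The second is the gain we would achieve if the model were chosen on an independent survey. Their difference is the cost of using the data twice.

### 2.3 Motivating Example: Nested Basis Functions

Consider choosing the number of spatial basis functions. Take $D=I$, zero offsets and strictly nested designs with $k_1>\dots>k_M\ge5$. Once all residual sums of squares are large, AIC, BIC and SURE each minimize $\pi_j|Q_jy|^2$ for some $0<\pi_1<\dots<\pi_M$. The factors are $e^{-2k_j/m}$, $m^{-k_j/m}$ and $1/\{k_j(k_j-4)\}$, respectively.

**Proposition 2.1 (Information criteria lose the guarantee).** *For every such family and every such rule, there is a $\theta$ with $\mu_{\rm sel}<0$.*

*Proof.* Choose $\vartheta$ as the sum of a vector in $\mathrm{col}(X_2)\cap\mathrm{col}(X_1)^\perp$ and a nonzero vector in $\mathrm{col}(X_M)^\perp$, scaled so that $\pi_1|Q_1\vartheta|^2=\pi_2|Q_2\vartheta|^2$. All other candidates have a strictly larger criterion at $\vartheta$. Put $\ell_j=Q_j\vartheta/|Q_j\vartheta|^2$. Then $\ell_1\ne\ell_2$ and $\ell_1\perp\ell_1-\ell_2$.

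Let $\theta=L\vartheta$ with $L\to\infty$. In the limit the rule picks model 2 if $\langle z,\ell_1-\ell_2\rangle>0$, and model 1 otherwise. By (1), $L\Gamma_j\to2k_j\langle z,\ell_j\rangle$, and $L|G_j(y)|$ is bounded by a multiple of $1+|z|$. Dominated convergence gives
$$L\mu_{\rm sel}\to\sqrt{2/\pi}\;\frac{\langle k_2\ell_2-k_1\ell_1,\ \ell_1-\ell_2\rangle}{|\ell_1-\ell_2|}=-\sqrt{2/\pi}\;k_2|\ell_1-\ell_2|<0.\qquad\square$$

This is a form of the familiar preliminary-test effect. Shrinkage gains order $L^{-2}$, while selection costs order $L^{-1}$. A safe rule must have a cost that shrinks together with the gain.

## 3 The Cost of Selection under Data Thinning

### 3.1 Assumptions and Conventions

**Assumption 3.1.** For some $\kappa\ge1$, $\delta>0$ and integer $k_0\ge m/2$:

(i) $k_j\ge k_0$ for all $j$;

(ii) in suitable units, $1\le d_i\le\kappa$ for all $i$;

(iii) the mean of the $k_0$ smallest values of $d_i^2$ is at least $(\frac12+\delta)d_{\max}^2$.

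Equal variances satisfy (ii) and (iii). Some such condition is needed even without selection; see Maruyama, Brown and George (2022) for this phenomenon. Indeed, take no covariates and let $\theta-o$ be $L$ times the indicator of the noisiest area. Formula (8) and Stein's identity give $L^2\mu_j\to m\{2\sum_id_i^2-(m+4)d_{\max}^2\}$. So the constant $\frac12$ cannot be lowered.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $(\epsilon,\kappa,\delta)$. We write $\|\cdot\|_q$ for the $L^q$ norm, and the supporting results assume $m\ge C$. We often use that $\|\max_j|Y_j|\|_q\le e^{1/4}\max_j\|Y_j\|_q$ when $q=4\log M$.

### 3.2 The Dominance Theorem

**Theorem 3.2 (Repeated thinning keeps the guarantee).** *Under Assumption 3.1, put $\eta^2=\sqrt R\log M/m$. If $\eta^2\le c$, then for every $\theta\in\mathbb R^m$,*
$$|\mu_{\rm sel}-\bar\mu|\le C\eta\,\bar\mu\qquad\text{and}\qquad \mu_{\rm sel}\ \ge\ c\,\mu_{\max}\,\frac{1+R\mu_{\max}}{\log M+R\mu_{\max}}\ >\ 0 .$$

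The cost of selection is thus a small *fraction* of the gain, however small the gain is. The procedure always keeps a fraction $c/\log M$ of the best candidate's gain, and a constant fraction once $R\mu_{\max}\ge\log M$. For example, it is safe to search all $2^p$ subsets of $p\le cm/\sqrt R$ covariates.

### 3.3 A Control Variate That Survives Selection

Let $\zeta=R^{-1/2}\sum_r\omega_r$, which is an independent copy of $z$. Rotate the pair $(z,\zeta)$ at angular speed $\sqrt R$, keeping the differences $\omega_r-\omega_{r'}$ fixed. This preserves the joint law of all the noise. Such rotations are standard in Gaussian concentration (Pisier, 1986); here we apply one to the winning score.

Writing a dot for the derivative along the rotation,
$$\dot\omega_r=z,\qquad \dot z=-\sum_r\omega_r,\qquad \dot x_r=-V,\qquad V:=\sqrt R\,\zeta-\sqrt\alpha\,z .$$
The vector $V$ is uncorrelated with each $x_r$, and so independent of it. Each $H_j$ is Lipschitz (Lemma A.1), so almost surely
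$$\sqrt\alpha\,\dot S_j=\frac2R\sum_r\Big\{\langle z,H_j(x_r)\rangle-\big\langle\omega_r-\sqrt\alpha H_j(x_r),\,H_j'(x_r)V\big\rangle\Big\}.\tag{3}$$

**Lemma 3.3 (Zero mean after selection).** *For every bounded continuous $\psi$,*
$$\mathbb E[\psi(S_j)\dot S_j]=0\quad\text{for each }j,\qquad\text{and}\qquad\mathbb E[\psi(S_J)\dot S_J]=0 .$$

*Proof.* Let $\Psi'=\psi$ and $f=\Psi(\max_jS_j)$. Then $f$ is locally Lipschitz, and its gradient grows polynomially. Its expectation is constant along the rotation, so dominated convergence gives $\mathbb E\dot f=0$.

The function $\max_lS_l-S_j$ is nonnegative and vanishes on $\{J=j\}$. Its gradient is therefore zero at almost every point of that set. Hence $\dot f=\psi(S_J)\dot S_J$ almost surely. The first claim is the case of a single candidate. $\square$

We may therefore subtract $\psi(S_j)\sqrt\alpha\,\dot S_j$ from every $\Gamma_j$ without changing $\mu_j$ or $\mu_{\rm sel}$. The first term of (3) cancels the part of $\Gamma_j$ that is linear in $z$, which is the part responsible for Proposition 2.1.

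### 3.4 Fluctuations of the Gain

Fix a candidate and drop its index. Define
$$b=\frac m{m+|Q(\theta-o)|^2},\qquad h=H(\theta),\qquad t=b\sqrt{\alpha R},\qquad\tilde\Gamma=\Gamma-\sqrt\alpha\,\dot S .$$
The number $b\in(0,1]$ measures how strongly the candidate shrinks.

**Proposition 3.4 (Moment bounds).** *For $2\le q\le4m$:*

(a) $\mu\asymp\mathbb ES\asymp mb$ *and* $|h|^2\asymp mb(1-b)$;

(b) $\|\Gamma-\mu-2\langle h,z\rangle\|_q\le Cb\sqrt{qm}$;

(c) $\|S-\mathbb ES-2\langle h,\zeta\rangle/\sqrt{\alpha R}\|_q\le Cb\sqrt{qm}$;

(d) $\|\tilde\Gamma-\mu\|_q\le Cb\sqrt{qm}\,(1+\sqrt{bR})$.

The proof is in Appendix A.2. The bound for $\tilde\Gamma$ is the better one when $t$ is small, and the bound for $\Gamma$ is better when $t$ is large. Lemma 3.3 lets us interpolate between them, provided the weight depends only on the score. Set
$$T=\frac{\sqrt{\alpha R}}m\,S,\qquad\psi=\frac1{1+T^2},\qquad U=(1-\psi)\Gamma+\psi\tilde\Gamma .$$
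Then $\mathbb EU_j=\mu_j$ and $\mathbb EU_J=\mu_{\rm sel}$.

**Proposition 3.5.** *Let $q=4\log M\le m$. Every candidate satisfies*
$$\|U-\mu\|_q\le C\mu\eta\big\{\min(t,1/t)^{1/2}+(1+\eta^2)R^{-1/4}\big\}.\tag{4}$$
*Moreover,*
$$\bar\mu\ \ge\ c\,\mu_{\max}\,\frac{1+R\mu_{\max}}{q+R\mu_{\max}}.\tag{5}$$

The proof is in Appendix A.3.

*Proof of Theorem 3.2.* The hypothesis forces $m\ge C$ and $q=4\log M\le m$. Let $Y=\max_j|U_j-\mu_j|/\mu_j$. Lemma 3.3 gives $\mu_{\rm sel}-\bar\mu=\mathbb E[U_J-\mu_J]$. By Hölder's inequality and (5), for any $q'>1$,
$$|\mu_{\rm sel}-\bar\mu|\le\mathbb E[\mu_JY]\le\bar\mu\,(\mu_{\max}/\bar\mu)^{1/q'}\|Y\|_{q'}\le\bar\mu\,(Cq)^{1/q'}\|Y\|_{q'}.\tag{6}$$
Take $q'=q$. By (4), $\|Y\|_q\le C\eta$, which proves the first claim. For small $\eta$ it gives $\mu_{\rm sel}\ge\bar\mu/2$, and (5) then gives the second. $\square$

## 4 The Number of Repeats

More repeats make the score a better estimate of MSE. One might therefore suspect that the restriction on $R$ comes only from the proof. The next result shows that it is necessary.

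**Theorem 4.1 (Sharpness of the order).** *Let $D=I$ and $m\ge C$. If $\sqrt R\log M\ge Cm$, there are a population $\theta$ and at most $M$ candidates, each dominating the direct estimator, for which $\mu_{\rm sel}<0$.*

With two candidates, the largest safe $R$ is thus of order $m^2$. With a single split, the largest safe $\log M$ is of order $m$. Between these extremes we can find the constant.

**Theorem 4.2 (Exact threshold).** *Let $D=I$, fix $\epsilon$, and let $p_m=o(m)$. Suppose that $m,M,R\to\infty$ with*
$$\frac{4\sqrt{\alpha R}\,\log M}{m}\to\lambda\in(0,\infty).$$
*Then*
$$\inf\frac{\mu_{\rm sel}}{\bar\mu}\ \to\ 1-\sqrt\lambda,$$
*where the infimum is over all $\theta$ and all lists of $M$ candidates with at most $p_m$ covariates each. For large $m$, the guarantee therefore holds for all such lists if $\lambda<1$, and fails for some list if $\lambda>1$.*

Both proofs are in Appendices A.4 and A.5. The mechanism is visible in two expansions established there for weak shrinkage:
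$$\Gamma-\mu\approx2\langle h,z\rangle,\qquad S-\mathbb ES\approx\frac2{\sqrt{\alpha R}}\langle h,\ \zeta-tz\rangle .$$
Sampling noise enters the score and the gain with *opposite* signs. The thinning noise $\zeta$ dilutes this misleading signal, and repetition weakens the dilution. The worst case is $t=1$, where the two sources of noise have equal weight.

Kawano, Parker and Li use $m=281$, $M=20$ and $\epsilon=0.6$. For these values $\lambda=1$ corresponds to about 825 repeats, far above their choice of five. This is only a guide, because the formula is asymptotic and their variances are unequal.

## 5 Multi-fold Thinning and Empirical Simulation

Multi-fold thinning with $K$ folds has the score (2), with $R=K$ and $\alpha=1/(K-1)$. Its perturbations are jointly Gaussian and satisfy $\sum_r\omega_r=0$. The protective noise $\zeta$ is then absent.

**Proposition 5.1 (Multi-fold thinning can lose the guarantee).** *Let $D=I$ and $K\ge2$. For all sufficiently large $m$, there are two candidates and a population for which $K$-fold thinning has $\mu_{\rm sel}<0$.*

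The proof is in Appendix A.6. By Theorem 3.2, $K$ independent repeats with the same training fraction are safe for the same candidates. Kawano, Parker and Li prefer repeated to multi-fold thinning because of its variance in their simulations. Proposition 5.1 gives a separate reason for that preference.

They also consider empirical simulation, which fits each candidate to $y+\omega_r$ with stated covariance $D$ and measures the distance of the fit from $y$. That squared distance is $|\omega_r-G_j(y+\omega_r)|^2$. The method therefore maximizes (2) with $\alpha=1$ and $H_j=G_j$. The proof of Theorem 3.2 uses only the properties of $H_j$ in Lemma A.1, which $G_j$ shares. So Theorem 3.2 also holds for empirical simulation with $R$ synthetic datasets.

## 6 Discussion and Future Work

An accurate score and a safe final estimator are different goals. Repeated thinning gives a safe estimator over a wide range of $R$, whereas cancelling its noise can remove the guarantee.

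The possible harm is modest in our examples. At $\lambda=4$, the construction in Appendix A.4 yields an MSE above that of the direct estimator by a fraction of about $(\log M)/m$. What is lost is the assurance that modeling cannot hurt on average over areas.

Our results have several limitations. The constants in Theorem 3.2 are not explicit, so the theorem does not certify a particular survey of moderate size. It covers Fay and Herriot's moment estimator, and we have not verified Lemma A.1 for the hierarchical Bayes fit used by Kawano, Parker and Li. The adverse examples in Sections 4 and 5 use offsets, and a particular nested family may tolerate more repeats. Finally, Lemma 3.3 needs only Lipschitz fits, so it may be useful for spatial random effects and other shrinkage priors.

## References

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

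Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Cauchois, M., Ali, A. and Duchi, J. (2021). A comment and erratum on "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?" arXiv:2112.14353.

Chattopadhyay, S., Liu, S. and Panigrahi, S. (2026). On the optimality of antithetic randomization for cross-validation. arXiv:2608.08089.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: An application of James–Stein procedures to census data. *J. Amer. Statist. Assoc.* 74.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Kawano, S., Parker, P. A. and Li, Z. R. (2026). On data thinning for model validation in small area estimation. arXiv:2604.04141.

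Liu, S., Panigrahi, S. and Soloff, J. A. (2026). Cross-validation with antithetic Gaussian randomization. *J. R. Stat. Soc. B*.

Maruyama, Y., Brown, L. D. and George, E. I. (2022). Ensemble minimaxity of James–Stein estimators. arXiv:2206.10856.

Neufeld, A., Dharamshi, A., Gao, L. L. and Witten, D. (2024). Data thinning for convolution-closed distributions. *J. Mach. Learn. Res.* 25.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Stat.* 18.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory* 66.

Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* 43.

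Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* 114.

## Appendix

We use two standard facts. Stein's (1981) identity states that $\mathbb E\langle z,F(\theta+z)\rangle=\mathbb E\operatorname{tr}\{F'(\theta+z)D\}$ for Lipschitz $F$. The Maurey–Pisier inequality (Pisier, 1986) states that a locally Lipschitz function $f$ of a Gaussian vector with covariance at most $CI$ satisfies
$$\|f-\mathbb Ef\|_q\le C\sqrt q\,\big\||\nabla f|\big\|_q,\qquad q\ge2.\tag{7}$$
We call the left side the *fluctuation* of $f$.

### A.1 Regularity of the Fay–Herriot Fit

**Lemma A.1.** *Fix a candidate and let $F$ be $G$ or $H$. Put $b(x)=m/(m+|Q(x-o)|^2)$, so that $b=b(\theta)$, and put $\chi=1+|x-\theta|/\sqrt m$. Then $F$ is Lipschitz, $\chi^{-2}\le b(x)/b\le\chi^2$, and at each $x$:*

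(i) $|F|^2\asymp mb(x)\{1-b(x)\}$, $\ \|F'\|_{\rm op}\le Cb(x)$, *and* $|G-H|\le C\sqrt m\,b(x)^{3/2}$;

(ii) $\|F'(x)-F'(\theta)\|_{\rm op}\le Cb^{3/2}\chi^4$;

(iii) $|\operatorname{tr}(F'D)-\tau|\le Cb(x)$, *where $\tau$ is Lipschitz with* $|\nabla\tau|\le C\sqrt m\,b(x)^{3/2}$ *almost everywhere*;

(iv) $2\operatorname{tr}(F'D)-|F|^2\asymp mb(x)$.

*Proof.* The function $b(x)^{-1/2}$ is at least 1 and is $m^{-1/2}$-Lipschitz. This gives the comparison with $b$.

The eigenvalues of $vN^\top DN$ lie in $[1,\kappa/\epsilon]$. The definition of $s$ therefore gives $\big|s-|Q(x-o)|^2/k\big|\le\kappa/\epsilon$, whether or not $s=0$. Hence the nonzero eigenvalues of $P=P(s(x))$ are of order $b(x)$. By the resolvent identity, the matrices $P$ for the two values of $v$ differ by at most $Cb(x)^2$. This proves the first and third claims in (i).

Let $g=P(x-o)$ and $\hat g=g/|g|$. Where $s>0$ we have $|Q(x-o)|^2\ge k$, so $|g|\asymp\sqrt{mb(x)}$. There we differentiate $(x-o)^\top P(x-o)=k$, using $\partial_sP=-P^2$, and obtain $\nabla s=2g/|g|^2$. Thus
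$$F'=DP(I-2\hat g\hat g^\top)\ \text{ if }s>0,\qquad F'=DP\ \text{ if }s=0.\tag{8}$$
On the boundary of the convex set $\{s=0\}$, which is a null set, we take (8) as the definition of $F'$. Since $F$ is continuous, it is Lipschitz, and (i) follows. For (iii), take $\tau=\operatorname{tr}(D^2P)$ and use $|\nabla\tau|\le Cm\|P\|_{\rm op}^2|\nabla s|$.

For (ii), fix a small $c_0$. If $b\chi^2\ge c_0$, the left side is at most $Cb\chi^2\le Cb^{3/2}\chi^3$. Otherwise $s>0$ on the segment from $\theta$ to $x$. In a unit direction, $P$ changes at rate at most $\|P\|_{\rm op}^2|\nabla s|$, and $\hat g$ at rate at most $\|P\|_{\rm op}/|g|$. So $F'$ changes at rate at most $C(b\chi^2)^{3/2}/\sqrt m$. The segment has length at most $\chi\sqrt m$, which gives (ii).

For (iv), let $\Sigma=sI+vD$. The matrix $\Pi=\Sigma^{1/2}P\Sigma^{1/2}$ is an orthogonal projection of rank $k$, so its diagonal entries lie in $[0,1]$ and sum to $k$. Also $g^\top\Sigma g=(x-o)^\top P(x-o)\le k$, and $d^2/(s+vd)$ increases with $d$. Therefore
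$$\tau=\sum_i\frac{d_i^2\,\Pi_{ii}}{s+vd_i}\ge\frac{(\frac12+\delta)kd_{\max}^2}{s+vd_{\max}},\qquad|F|^2\le\frac{kd_{\max}^2}{s+vd_{\max}}.$$
Thus $2\tau-|F|^2\asymp mb(x)$, and (iii) completes the proof for $m\ge C$. $\square$

### A.2 Proof of Proposition 3.4: Moment Bounds

Below, $W$ denotes a factor bounded by $C\{1+(|z|+|\omega_r|)/\sqrt m\}^C$. It may change from line to line. Its $L^q$ norm is bounded whenever $q$ is at most a constant times $m$.

**(a)** Stein's identity gives $\mu=\mathbb E[2\operatorname{tr}(G'D)-|G|^2]$, evaluated at $y$. Applied to $\omega_1$, it gives the same formula for $\mathbb ES$, with $H$ evaluated at $x_1$. Now apply Lemma A.1(i) and (iv), together with the comparison of $b(x)$ and $b$.

**(b), (c)** By Lemma A.1(i), each of
$$\langle z,G(y)-h\rangle,\quad\langle z,H(x_r)-h\rangle,\quad\langle\omega_r,H(x_r)-h\rangle,\quad|G(y)|^2,\quad|H(x_r)|^2$$
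has gradient at most $b\sqrt m\,W$. By (7), each has fluctuation at most $Cb\sqrt{qm}$. The triangle inequality gives both claims.

**(d)** Let $A=H'(\theta)$. The terms $2\langle z,h\rangle$ in $\Gamma$ and in (3) cancel. By (7), the quadratic form
$$\frac1R\sum_r\langle\omega_r,AV\rangle=\big\langle\zeta,\ A(\zeta-\sqrt{\alpha/R}\,z)\big\rangle$$
also has fluctuation at most $Cb\sqrt{qm}$. Up to terms with fluctuation of this size, $\tilde\Gamma$ therefore equals
$$\frac2R\sum_r(Y_r+Y_r^*),\qquad Y_r=\langle\omega_r,\{H'(x_r)-A\}V\rangle,\qquad Y_r^*=-\sqrt\alpha\,\langle H'(x_r)^\top H(x_r),V\rangle.\tag{9}$$
Given $x_r$, the variable $Y_r^*$ is centered Gaussian with standard deviation at most $b^{3/2}\sqrt{mR}\,W$. Hence $\|Y_r^*\|_q\le Cb^{3/2}\sqrt{qmR}$.

Given $x_r$, the pair $(\omega_r,V/\sqrt R)$ is Gaussian with bounded covariance. Because $V$ is independent of $x_r$, its conditional mean is zero and its conditional covariance with $\omega_r$ is $D$. Let $\mathcal E$ be any matrix function of $x_r$ with $\|\mathcal E\|_{\rm op}\le\gamma W$. Applying (7) conditionally and then integrating gives
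$$\big\|\langle\omega_r,\mathcal EV\rangle-\operatorname{tr}(\mathcal ED)\big\|_q\le C\gamma\sqrt{qmR}.\tag{10}$$
By Lemma A.1(ii), this applies to $Y_r$ with $\gamma=b^{3/2}$. By Lemma A.1(iii) and (7), the trace has fluctuation at most $Cb\sqrt{qm}$. Finally, $\mathbb E\tilde\Gamma=\mu$ by Lemma 3.3. $\square$

### A.3 Proof of Proposition 3.5

**Proof of (4).** Since $q/m\asymp\eta^2/\sqrt R$, Proposition 3.4 gives
$$\|\Gamma-\mu\|_{2q}\le C\mu\eta\,t^{-1/2},\qquad\|\tilde\Gamma-\mu\|_{2q}\le C\mu\eta\,(R^{-1/4}+t^{1/2}),$$
$$\mathbb ET\asymp t,\qquad\|T-\mathbb ET\|_{4q}\le C(t+\sqrt b)\sqrt{q/m}.\tag{11}$$
We apply Hölder's inequality to $U-\mu=(1-\psi)(\Gamma-\mu)+\psi(\tilde\Gamma-\mu)$.

If $t\le1$, use $\psi\le1$ and $\|1-\psi\|_{2q}\le\|T\|_{2q}\le C(t+\sqrt b)$. As $\sqrt{b/t}\asymp R^{-1/4}$, this gives (4).

If $t>1$, use $1-\psi\le1$. Splitting according to whether $T\ge\mathbb ET/2$ gives
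$$\psi\le\frac{4+4(T-\mathbb ET)^2}{(\mathbb ET)^2},\qquad\text{so}\qquad\|\psi\|_{2q}\le C(t^{-2}+q/m).$$
Since $t\le C\sqrt R$, we have $t^{1/2}q/m\le C\eta^2R^{-1/4}$. This again gives (4).

**Proof of (5).** Let $*$ index a candidate with the largest $b_j$. Put $\nu_j=mb_j+\sqrt{qmb_j/R}$, and note that $\nu_j\le\nu_*\sqrt{b_j/b_*}$. By Proposition 3.4, $\|S_j\|_q\le C\nu_j$. So $\Xi=\max_j|S_j|/\nu_j$ satisfies $\|\Xi\|_2\le C$. As $S_J\ge S_*$, the Cauchy–Schwarz inequality gives
$$\mathbb E(S_*)_+\le\mathbb E[\Xi\nu_J]\le C\nu_*\,(\mathbb Eb_J/b_*)^{1/2}.$$

In the other direction, $\mathbb E(S_*)_+\ge\mathbb ES_*\ge cmb_*$. If $Rmb_*<1$, then $Rb_*<1/m$, and Proposition 3.4(a) and (c) also give
$$\mathbb E(S_*)_+\ge c\sqrt{mb_*/R}-Cb_*\sqrt m\ge\tfrac c2\sqrt{mb_*/R}.$$
In all cases, $\mathbb E(S_*)_+\ge c(mb_*+\sqrt{mb_*/R})$. Comparing the two bounds yields
$$\frac{\mathbb Eb_J}{b_*}\ge c\,\frac{1+Rmb_*}{q+Rmb_*}.$$
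This is (5), because $\mu_j\asymp mb_j$. $\square$

### A.4 Adverse Candidates and Proof of Theorem 4.1

Take $D=I$ and $\theta=0$. Given unit vectors $u_1,\dots,u_M$, let candidate $j$ have no covariates and offset $-Lu_j$. Put $B=m/L^2$ and $w=\mathbb E\max_j\langle u_j,z\rangle$. For small $B$ we have $b=B/(1+B)$ and $h_j=\sqrt{mB}\,u_j$. By symmetry, $\mu_j$ and $\mathbb ES_j$ do not depend on $j$. Each candidate dominates the direct estimator, by Proposition 3.4(a).

**Lemma A.2.** *Suppose that $B=(\alpha R)^{-1/2}\le c$ and $q=4\log M\le4m$. With $\Delta=\sqrt B+1/m$,*
$$\mu_{\rm sel}\le\mu_1-\sqrt{2mB}\,\big(w-C\sqrt{\Delta q}\big).$$

*Proof.* **Step 1: thinning noise.** Consider $S_j-2B\langle h_j,\zeta\rangle$ as a function of $(\omega_1,\dots,\omega_R)$. As in Appendix A.2, its gradient in each $\omega_r$ is at most $B\sqrt m\,W/R$. Applying (7) given $z$,
$$\big\|S_j-\mathbb E[S_j\mid z]-2B\langle h_j,\zeta\rangle\big\|_q\le CB\sqrt{qm/R}\le CB^2\sqrt{qm}.$$

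**Step 2: sampling noise.** Stein's identity gives $\mathbb E[S_j\mid z]=\mathbb E[\phi(x_1)\mid z]$, where $\phi=2\operatorname{tr}H_j'-|H_j|^2$. By (1), $\phi$ agrees on $\{|x|\le L/2\}$ with the Lipschitz function
$$\phi_0(x)=\frac{m(m-4)}{\max\{|x+Lu_j|^2,\ L^2/4\}}.$$
Both functions are bounded by $Cm$, and $\mathbb P(|x_1|>L/2)\le e^{-cm/B}$. Hence
$$\|\phi(x_1)-\phi_0(x_1)\|_q\le Cm\,e^{-cm/(Bq)}\le Cm(Bq/m)^2\le CB^2\sqrt{qm}.$$
Direct differentiation gives $|\nabla\phi_0(x)+2Bh_j|\le CB\sqrt{mB}\,(|x|/L+1/m)$. Apply (7) to $\phi_0(x_1)+2B\langle h_j,x_1\rangle$, and then condition on $z$. This yields
$$\big\|\mathbb E[S_j\mid z]-\mathbb ES_j+2B\langle h_j,z\rangle\big\|_q\le CB\sqrt{mB}\,\Delta\sqrt q .$$

**Step 3: the selected direction.** The vectors $Z=(\zeta-z)/\sqrt2$ and $Z'=(\zeta+z)/\sqrt2$ are independent and standard Gaussian. By Steps 1 and 2, $J$ maximizes $\langle u_j,Z\rangle+e_j$, where $\|e_j\|_q\le C\Delta\sqrt q$. Therefore
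$$\mathbb E\langle u_J,Z\rangle\ge w-C\Delta\sqrt q .$$
On the other hand,
$$\mathbb E\langle u_J,Z+\sqrt\Delta\,Z'\rangle\le\mathbb E\max_j\langle u_j,Z+\sqrt\Delta\,Z'\rangle=w\sqrt{1+\Delta}.$$
Subtracting, and using $w\le\sqrt q$, gives $\mathbb E\langle u_J,Z'\rangle\le C\sqrt{\Delta q}$. Since $z=(Z'-Z)/\sqrt2$,
$$\mathbb E\langle u_J,z\rangle\le-\big(w-C\sqrt{\Delta q}\big)/\sqrt2 .$$
Finally, Proposition 3.4(b) gives $\mu_{\rm sel}\le\mu_1+2\sqrt{mB}\,\mathbb E\langle u_J,z\rangle+CB\sqrt{qm}$. $\square$

*Proof of Theorem 4.1.* Suppose $\sqrt R\log M\ge C_1m$, and let $n=\min(m,\lfloor\log_2M\rfloor)$. Use the $2^n$ unit vectors with entries $\pm n^{-1/2}$ in the first $n$ coordinates. Then $w=\sqrt{2n/\pi}$.

**Case $n<m$.** Here $\log M\le2n$, so $B=(\alpha R)^{-1/2}$ satisfies $mB\le Cn/C_1$. For large $C_1$ and $m$, Lemma A.2 applied to these $2^n$ candidates gives
$$\mu_{\rm sel}\le CmB-c\sqrt{mBn}<0.$$

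**Case $n=m$.** Keep $m$ and $R$ fixed, and let $L\to\infty$. Locally uniformly, $G_j=H_j$ for large $L$, $H_j/\sqrt B\to\sqrt m\,u_j$, and $H_j'/B\to A_j:=I-2u_ju_j^\top$. Hence $J$ converges almost surely to the maximizer of $\langle u_j,\zeta\rangle$, which is independent of $z$. By (3),
$$\tilde\Gamma_j/B\to2\langle\zeta,A_j\zeta\rangle-4\sqrt{\alpha/R}\,\langle z,A_j\zeta\rangle-m .$$
By Lemma A.1(i), $|\tilde\Gamma_j|/B$ is bounded by a polynomial in the noise, uniformly in $L$. Lemma 3.3 and dominated convergence give
$$\frac{\mu_{\rm sel}}B=\frac{\mathbb E\tilde\Gamma_J}B\to m-4\,\mathbb E\Big(\max_j\langle u_j,\zeta\rangle\Big)^2\le m-4w^2=m\Big(1-\frac8\pi\Big)<0.\qquad\square$$

### A.5 Proof of Theorem 4.2

Here $\eta\asymp1$ and $q=4\log M=o(m)$. Constants may also depend on $\lambda$.

**Step 1: linearization.** Fix $\Lambda>1$ and consider a candidate with $1/\Lambda\le t\le\Lambda$. In this step constants may depend on $\Lambda$, and all bounds are uniform over such candidates. We have $b\asymp R^{-1/2}\asymp q/m\to0$, so
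$$b\sqrt{qm}\asymp b^2\sqrt{qmR}\asymp mb^{3/2}=o(mb),\qquad\sqrt q\,|h|\asymp mb.$$
Write $X\approx X'$ if $\|X-X'\|_{2q}=o(mb)$. By Proposition 3.4(b), $\Gamma-\mu\approx2\langle h,z\rangle$.

Put $a=Q(\theta-o)$, $\xi=Q(x_r-\theta)$ and $\rho=|a+\xi|^2$. Then $h=ka/|a|^2$ and $k/|a|^2\sim b$. On $\{|\xi|\le|a|/2\}$, formula (1) gives
$$H'(x_r)=\frac k\rho Q-\frac{2k}{\rho^2}(a+\xi)(a+\xi)^\top,\qquad2\operatorname{tr}H'(x_r)-|H(x_r)|^2=\frac{k(k-4)}\rho .$$
The left side of the second formula is always at most $mbW$, and $\rho/|a|^2\to1$ in probability. So $\mathbb ES\sim mb$. The same argument at $y$ gives $\mu\sim mb$.

Since $\|\langle a,\xi\rangle\|_{Cq}\le Cm$, we may absorb the factor $1+|\langle a,\xi\rangle|/m$ into $W$ without affecting its moments of order $Cq$. Then $\big|\rho/|a|^2-1\big|\le bW$, and
$$H'(x_r)-A=-\frac{2k}{|a|^4}(a\xi^\top+\xi a^\top)+\mathcal E,\qquad\|\mathcal E\|_{\rm op}\le b^2W.$$
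This bound also holds when $|\xi|>|a|/2$, because then $\|\mathcal E\|_{\rm op}\le bW$ and $1\le bW$.

We substitute this expansion into (9). By (10), $\langle\omega_r,\mathcal EV\rangle\approx0$. The term $k|a|^{-4}\langle\omega_r,a\rangle\langle\xi,V\rangle$ has norm at most $Cb^2\sqrt{qmR}$, so it is also negligible. Moreover, $\|\langle\omega_r,\xi\rangle-\sqrt\alpha\,k\|_{4q}=o(m)$. Hence
$$Y_r\approx-2b\sqrt\alpha\,\langle h,V\rangle\approx-2t\langle h,\zeta\rangle .$$
Lemma A.1 gives $|H'(x_r)^\top H(x_r)-A^\top h|\le b^2\sqrt m\,W$, and $A^\top h=-kh/|a|^2$. Hence $Y_r^*\approx t\langle h,\zeta\rangle$. By (9) and $\mathbb E\tilde\Gamma=\mu$, we conclude that $\tilde\Gamma-\mu\approx-2t\langle h,\zeta\rangle$.

By (11) and $\mathbb ES\sim mb$, we have $\|T-t\|_{2q}\to0$. Therefore
$$\Big\|\frac{U-\mu}\mu-Z_0\Big\|_q\to0,\qquad Z_0=\frac{2t}{1+t^2}\cdot\frac{\langle h,\ tz-\zeta\rangle}{mb}.$$
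As $|h|^2\sim mb$, the centered Gaussian variable $Z_0$ has variance
$$(1+o(1))\,\frac{4t}{1+t^2}\,\frac{\sqrt{\alpha R}}m\le(2+o(1))\,\frac{\sqrt{\alpha R}}m=:\sigma_m^2 .$$

**Step 2: lower bound on the infimum.** For candidates with $t\notin[1/\Lambda,\Lambda]$, inequality (4) gives $\|(U-\mu)/\mu\|_q\le C\Lambda^{-1/2}+o(1)$, with $C$ independent of $\Lambda$.

The largest absolute value among the variables $Z_0$ of the remaining candidates has mean at most $\sigma_m\sqrt{2\log(2M)}$. By (7), its fluctuation in $L^{\sqrt q}$ is at most $C\sigma_mq^{1/4}=o(1)$. So the variable $Y$ in (6) satisfies
$$\|Y\|_{\sqrt q}\le\sqrt\lambda+C\Lambda^{-1/2}+o(1).$$
Apply (6) with $q'=\sqrt q$, noting that $(Cq)^{1/\sqrt q}\to1$. Letting $\Lambda\to\infty$ gives $\liminf\inf\mu_{\rm sel}/\bar\mu\ge1-\sqrt\lambda$.

**Step 3: upper bound on the infimum.** Hoeffding's inequality for random sign vectors shows that there are $M$ unit vectors with pairwise inner products at most $\sqrt{4\log M/m}=o(1)$. The Sudakov–Fernique comparison with independent Gaussians then gives $w\ge(1-o(1))\sqrt{2\log M}$.

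Use these vectors in Lemma A.2. Here $t\to1$, so Step 1 gives $\bar\mu=\mu_1\sim mB=m/\sqrt{\alpha R}$. Hence
$$\frac{\mu_{\rm sel}}{\bar\mu}\le1-\sqrt{\frac{4\log M}{mB}}+o(1)\to1-\sqrt\lambda.\qquad\square$$

### A.6 Proof of Proposition 5.1

Use the candidates of Appendix A.4 with $u_1=u=-u_2$, where $u$ is the first coordinate vector. Put $n_r=2\langle\omega_r,x_r\rangle/\sqrt\alpha-m$. For fixed noise and large $L$, formulas (1) and (2) give $S_1=f(L)$ and $S_2=f(-L)$, where
$$f(L)=\frac mK\sum_{r=1}^K\frac{n_r+2L\langle\omega_r,u\rangle/\sqrt\alpha}{L^2+2L\langle x_r,u\rangle+|x_r|^2}.$$
Expand in powers of $1/L$. The coefficient of $L^{-1}$ vanishes because $\sum_r\omega_r=0$, and even powers cancel in $S_1-S_2$. Hence $L^3(S_1-S_2)\to4m\Omega$, where
$$\Omega=\frac1K\sum_r\Big\{-n_r\langle x_r,u\rangle+\frac{\langle\omega_r,u\rangle}{\sqrt\alpha}\big(4\langle x_r,u\rangle^2-|x_r|^2\big)\Big\}.$$
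This is a nonzero polynomial in the noise, so $\Omega\ne0$ almost surely. As in Proposition 2.1, dominated convergence gives
$$L\mu_{\rm sel}\to2m\,\mathbb E[\langle z,u\rangle\operatorname{sign}\Omega].$$

Now let $m\to\infty$ with $K$ fixed. Then $n_r/m\to1$ and $|x_r|^2/m\to1+\alpha$ in probability. Using $\sum_r\omega_r=0$ again, $\Omega/m+\langle z,u\rangle\to0$ in probability. The expectation above therefore tends to $-\sqrt{2/\pi}$. For every large $m$, a sufficiently large $L$ gives $\mu_{\rm sel}<0$. $\square$
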